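# The Statistical Query Cost of Estimating Densities with Analytic Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the line, piecewise polynomial density estimators of variable degree can be both fast and nearly parametric. This paper determines how far that is possible in a fixed dimension $d\ge2$ when computation is measured in statistical queries. The densities considered are bounded above and below on the unit cube, and are analytic apart from jumps across $K\ge2$ analytic graphs. Their minimax squared Hellinger risk is $\mathrm{polylog}(n)/n$. The best risk attainable with $T$ queries, each answered to the accuracy of $n$ observations, is found up to logarithmic factors for all $T$ above a fixed power of $n$. In the plane, $n^\kappa$ queries give the rate $n^{-2\kappa/(2\kappa+1)}$ for $\kappa=1,\frac32,2,\dots$. A near-parametric risk requires $\exp\{c(\log n)^d/(\log\log n)^{d-1}\}$ queries. The obstruction is a single thin ridge, whereas a two-level density with one edge needs only polylogarithmically many queries. Lower bounds are also proved for low-degree tests and for the oracle criterion of tree-pruning methods. The computational lower bounds concern these three models, not arbitrary algorithms.

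**Keywords:** nonparametric estimation, ridges, statistical queries, statistical–computational tradeoffs

## I. DENSITY ESTIMATION IN SEVERAL DIMENSIONS

A useful density estimator should resolve singularities accurately and should be cheap to compute. Willett and Nowak [1] obtained both properties on the unit interval. Their free-degree penalized likelihood estimator requires $O(n\log n)$ convex minimizations. It has squared Hellinger risk $O(\log^4n/n)$ for densities $\beta_0t^{\beta_1}+\beta_2$ bounded above and below. They closed by noting that multivariate singularities, ridges in particular, are much more varied.

This paper asks whether speed and near-parametric accuracy remain compatible in the presence of ridges. In the statistical query model they do not, even in the plane, and the exponent of the tradeoff can be computed exactly.

### A. Relation to Multiscale Estimators and Computational Lower Bounds

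Nearly linear-time methods for univariate piecewise polynomial densities are available in total variation [2] and in Hellinger distance [3]. In dimension $d$, an edge with $r$ derivatives can be estimated at the minimax rate $n^{-r/(r+d-1)}$ by local polynomial fits [4]. Wedgelets, surflets and bandlets organize such fits over dyadic trees [5–7], and multiscale strips detect filaments in uniform clutter [8]. These methods search a dictionary whose size is a power of $n$. The power grows with the degree of the fitted edges. The question here is whether that growth is necessary.

Statistical queries [9, 10] and low-degree tests [11] are standard settings for computational lower bounds. Their applications to density estimation, such as [12], typically draw hardness from a growing dimension. Aamand et al. [13] prove tradeoffs for data structures that search a given list of discrete distributions. The author knows of no earlier sharp tradeoff for piecewise smooth densities in fixed dimension.

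Two earlier ideas are close to the proof. Afshani and Cheng [14] used overlaps of polynomial slabs to bound range-searching data structures from below. The determinant argument behind Lemma 1 belongs to the theory of geometric averaging operators; see Christ [15] and especially Gressman [16]. It is proved directly here because its dependence on the degree matters.

### B. The Tradeoff Between Queries and Risk

The main result, Theorem 1, concerns densities that are bounded above and below and have a fixed number $K\ge2$ of analytic graph edges. It gives their minimax risk under a budget of $T$ queries, up to logarithmic factors. It holds for $T\ge n$ in the plane, and above an explicit power of $n$ in every dimension. Under a polynomial budget, analytic edges behave like edges of finite smoothness, and the budget determines that smoothness.

The lower bound rests on one inequality, which limits how much of a random ridge can lie in any fixed set. The upper bound shows that polynomial strips over a few short windows are, up to logarithmic factors, optimal queries.

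Section II defines the problem, and Section III describes the estimators. Section IV states the risk bounds, Section V treats computational complexity, and Section VI gives an application to tree pruning. Section VII discusses limitations. Proofs are in the appendices.

## II. PROBLEM FORMULATION

Let $d\ge2$ and $m=d-1$. Write points of $\Omega=[0,1]^d$ as $(x,y)$, with $x\in[0,1]^m$. Fix $\varrho>0$. Let $\mathcal A_j$ be the set of real functions on $[0,1]^j$ that extend holomorphically, with modulus at most $2$, to the complex $\varrho$-neighborhood of the cube in the maximum norm.

The class $\mathcal F_K$ consists of the densities

$$f(x,y)=a_0(x,y)+\sum_{i=1}^Ka_i(x,y)\,\mathbf 1\{y>p_i(x)\}\tag{1}$$

with $a_i\in\mathcal A_d$, $p_i\in\mathcal A_m$, $\frac14\le p_i\le\frac34$ and $\frac12\le f\le2$. The edges $p_i$ may touch or cross. The subclass with constant $a_i$ is $\mathcal F_K^0$.

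The loss is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ may change from line to line. They depend only on $d,K,\varrho$ unless indicated otherwise, and $n$ is large in terms of the same quantities. Functions in $\mathcal A_j$ have geometrically decaying Chebyshev coefficients. They are therefore within $n^{-2}$ of polynomials of degree $O(\log n)$.

A *query* is a measurable function $\phi:\Omega\to[0,1]$. If $t=\int\phi f$, an answer $v$ is *admissible* when

$$|v-t|\le\max\left\{\frac1n,\sqrt{\frac{t(1-t)}n}\right\}.\tag{2}$$

This is the oracle $\mathrm{VSTAT}(n)$ of [10]. Its tolerance corresponds to the sampling error of a bin frequency. An algorithm may be randomized and adaptive, and may compute freely between queries. Define

$$\mathcal R(n,T;\mathcal F)=\inf\sup\,\mathbb E\,H^2(\hat f,f).$$

The infimum is over algorithms that make at most $T$ queries. The supremum is over $f\in\mathcal F$ and all oracles whose answers are admissible.

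The rate is expressed through

$$N_r=\binom{r+d-1}{d-1},\qquad Q_r=\binom{r+d}{d}=\frac{r+d}{d}N_r,\qquad\kappa_r=\frac1{r+d-1}\binom{r+d-1}{d},$$

and

$$\psi(n,T)=\frac1n\sup_{r\ge d}\left(\frac{n^{N_r}}T\right)^{1/Q_r}.\tag{3}$$

There are $N_r$ multi-indices $\alpha\in\mathbb N_0^m$ with $|\alpha|\le r$. Symmetry between their coordinates and the slack $r-|\alpha|$ gives

$$\sum_{|\alpha|\le r}\alpha_i=\frac{rN_r}d=Q_r-N_r,\qquad i=1,\dots,m.\tag{4}$$

Consequently, for $1/n<w\le1$,

$$M(w):=\prod_{\alpha\in\mathbb N_0^m}\max\{1,w^{-1}(nw)^{-|\alpha|/m}\}=\max_{r\ge0}\,n^{N_r}(nw)^{-Q_r}.\tag{5}$$

The maximum is attained at the largest $r$ with $w\le n^{-r/(r+m)}$, and $M(n^{-r/(r+m)})=n^{\kappa_r}$. Comparing with (3) shows that

$$M(\psi(n,T))=T\qquad\text{for }T\ge n^{\kappa_d}.\tag{6}$$

Finally, the lower bounds use one random edge,

$$p_\theta(x)=\tfrac12+\sum_{\alpha\in\mathbb N_0^m}\theta_\alpha x^\alpha.$$

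The $\theta_\alpha$ are independent and uniform on $[-b^{|\alpha|+1},b^{|\alpha|+1}]$. The constant $b\in(0,1)$ is chosen so that $\sum_\alpha b^{|\alpha|+1}(1+\varrho)^{|\alpha|}\le\frac18$. For $0<w\le\frac18$, the *ridge* of width $w$ and its density are

$$S_\theta=\{p_\theta(x)<y\le p_\theta(x)+w\},\qquad f_\theta=1-w+\mathbf 1_{S_\theta}.\tag{7}$$

Both $f_\theta$ and the uniform density belong to $\mathcal F_2^0$. Integrating over the ridge alone gives $H^2(f_\theta,1)\ge w(\sqrt{2-w}-1)^2\ge w/8$.

## III. MULTISCALE ESTIMATORS

Two estimators are compared. The first has no computational constraint and extends the free-degree method of [1]. Its candidates have the form (1), with polynomials of any degree whose Chebyshev coefficients are bounded multiples of $n^{-2}$. Each candidate is clipped to $[\frac12,2]$ and normalized. Let $\mathrm{pen}(g)$ be the length, in nats, of a prefix code that gives the degrees and then spends $O(\log n)$ nats on each coefficient. From independent observations $Z_1,\dots,Z_n$, the *penalized likelihood estimator* minimizes

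$$-\sum_{i=1}^n\log g(Z_i)+2\,\mathrm{pen}(g).\tag{8}$$

The second estimator is the *strip scan* of Table I. A ridge of width $w$ holds about one observation over a window of volume $1/(nw)$. The scan tries polynomial strips of all dyadic thicknesses over windows of that volume. Because the edges are analytic, polylogarithmically many windows suffice. The parameters $h=(\log n)^{-C_2}$ and $\Gamma=(\log n)^{C_3}$ are fixed in Appendix II.

**TABLE I: STRIP SCAN**

| Step | Operation |
|---|---|
| Initialize | Set $w=\Gamma\psi(n,T)$, $\eta=2^{m+2}w$ and $\ell=\frac\varrho2(nw)^{-1/m}$. |
| Windows | Take the cubes $W\subset[0,1]^m$ of side $\ell$ with lower corner in $\frac h2\mathbb Z^m$. |
| Edges | On each $W$, take the uniform $\eta$-net of $\mathcal A_m$ given by Lemma 3. |
| Query | For each net element $g$ and $0\le j\le\log_2n$, query the indicator of $\{x\in W,\ 0<y-g(x)-2\eta<2^{-j}\}$. |
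| Estimate | Output any member of $\mathcal F_K$ for which all the answers are admissible. |

The queries are nonadaptive. The final fit is not charged in the query model; Section V gives a version with an explicit search cost.

## IV. BOUNDS ON ESTIMATION ERROR

**Theorem 1** *Let $K\ge2$ and $\mathcal F_2^0\subset\mathcal F\subset\mathcal F_K$. For every $T\ge1$,*

$$\mathcal R(n,T;\mathcal F)\ge c\,\frac{\psi(n,T)}{(\log n)^{d-2}}.$$

*For every $T\ge n^{\kappa_d}$, the strip scan gives*

$$\mathcal R(n,T;\mathcal F)\le(\log n)^C\,\psi(n,T).$$

*The constants do not depend on $T$.*

Equations (5) and (6) make the rate explicit.

**Corollary 1** *For $\mathcal F$ as in Theorem 1 and each integer $r\ge d$, the minimax risk with $n^{\kappa_r}$ queries is $n^{-r/(r+d-1)}$ up to logarithmic factors. Between consecutive $\kappa_r$, the rate exponent is linear in $\log T/\log n$. In particular, for $d=2$ and $\kappa=1,\frac32,2,\dots$,*

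$$c\,n^{-\frac{2\kappa}{2\kappa+1}}\le\mathcal R(n,n^\kappa;\mathcal F)\le(\log n)^C\,n^{-\frac{2\kappa}{2\kappa+1}}.$$

The loss in the exponent comes entirely from the budget, as the unconstrained risk shows.

**Theorem 2** *For $K\ge2$, the minimax risk over $\mathcal F_K^0$ from $n$ independent observations is of order $(\log n)^d/n$, and the estimator (8) attains it. Over $\mathcal F_K$, the same estimator has risk at most $C(\log n)^{d+1}/n$.*

All the lower bounds follow from the next lemma. For a query $\phi$, let $L_\phi(\theta)=w^{-1}\int_{S_\theta}\phi$ be its average over the ridge.

**Lemma 1** *There is $C_1=C_1(d,\varrho)\ge1$ such that, for every query $\phi$, every integer $r\ge0$ and $0<t\le1$,*

$$\mathbb P(L_\phi\ge t)\le\Big(\int\phi\Big)^{N_r}\left(\frac{\Lambda(t)}t\right)^{Q_r},\qquad\Lambda(t)=C_1\log^{d-2}(e/t).$$

The query need not have any regularity. Thus even arbitrarily complicated queries cannot improve on the exponent attained by polynomial strips.

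## V. COMPUTATIONAL COMPLEXITY

Because Theorem 1 is uniform in $T$, it also gives the cost of a near-parametric risk.

**Corollary 2** *Let $\mathcal F$ be as in Theorem 1, and let $A>0$. If $\mathcal R(n,T;\mathcal F)\le(\log n)^A/n$ and $n$ is large in terms of $A$, then*

$$\log T\ge c_A\frac{(\log n)^d}{(\log\log n)^{d-1}}.$$

*For sufficiently large $A$, a value of $\log T$ of this order is enough.*

For piecewise constant densities, the second edge is what causes this cost.

**Proposition 1** *Over $\mathcal F_1^0$, the risk $C(\log n)^{4(d-1)}/n$ is attainable with $O((\log n)^d)$ queries.*

A single edge is visible at coarse scales and can be refined step by step. A thin ridge gives no such starting point.

The ridge is also hidden from a second class of methods, which act directly on the sample. A statistic has *degree* $D$ if it is a sum of square-integrable functions, each depending on at most $D$ observations. This includes every polynomial of degree $D$ in the bin counts, at any resolution.

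**Theorem 3** *Fix $A>0$ and let $w=(\log n)^A/n$. Let $\mathbb E_0$ refer to a uniform sample of size $n$, and $\mathbb E_1$ to a sample from $f_\theta$ with $\theta$ random. For large $n$, every statistic $U$ of degree $D\le c_A(\log n/\log\log n)^d$ satisfies*

$$|\mathbb E_1U-\mathbb E_0U|\le n^{-1/6}\sqrt{\mathrm{Var}_0U}.$$

For $A>d$, on the other hand, Theorem 2 gives a consistent test: compare $H^2(\hat f,1)$ with $w/32$.

The rate $\psi$ can also be reached from a sample by an explicit search, of the local type used in [4].

**Proposition 2** *For $T\ge n^{\kappa_d}$, an estimator that evaluates a least squares criterion at $O(n^{K+2}T^K)$ local candidates has risk at most $C\psi(n,T)\log T$ over $\mathcal F_K^0$.*

## VI. APPLICATION TO TREE PRUNING

Tree pruning compares exponentially many partitions assembled from a fixed family of cells. Suppose polynomials of bounded degree are fitted on each cell. Orthonormalizing them cell by cell gives a dictionary whose size is proportional to the number of cells. Every model then contains the constants and has an orthonormal basis drawn from this dictionary.

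The usual oracle inequality bounds the risk by the left side of (9) below. That oracle criterion obeys the same lower bound, whatever cells are used.

**Theorem 4** *Let $\mathcal D$ be any set of $T$ unit vectors in $L^2(\Omega)$. There is $f\in\mathcal F_2^0$ such that*

$$\inf_V\left\{\mathrm{dist}^2_{L^2}(f,V)+\frac{\dim V\,\log n}n\right\}\ge c\,\frac{\psi(n,T)}{(\log n)^{d-1}},\tag{9}$$

*where $V$ ranges over the spaces that contain the constants and have an orthonormal basis in $\mathcal D$.*

Table II lists values from Corollary 1. Up to logarithmic factors, each entry is necessary and sufficient as a number of queries, and necessary as a dictionary size in Theorem 4.

**TABLE II: COST OF A GIVEN RATE**

| Rate | $d=2$ | $d=3$ |
|---|---|---|
| $n^{-2/3}$ | $n$ | $n^{10/3}$ |
| $n^{-3/4}$ | $n^{3/2}$ | $n^{7}$ |
| $n^{-4/5}$ | $n^{2}$ | $n^{12}$ |
| $n^{-9/10}$ | $n^{9/2}$ | $n^{57}$ |

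## VII. CONCLUSIONS AND OPEN PROBLEMS

For bounded densities with analytic graph edges, the near-parametric accuracy of free-degree estimation extends to every fixed dimension. Its low cost does not, in any of the three models studied here. In the query model, Theorem 1 gives the exact exponent of the tradeoff.

The bounds are minimax statements. The width of the hard ridge shrinks with $n$, so they do not exclude faster convergence at each fixed density. The upper bound also requires $T\ge n^{\kappa_d}$.

Hardness for arbitrary algorithms is not proved. Finding the planar ridge is a real-valued form of noisy polynomial reconstruction, whose finite-field version has served as a cryptographic assumption [17]. Algebraic decoding can overturn low-degree predictions [18]. However, the Guruswami–Sudan decoder [19] needs at least about $\sqrt n$ points on the curve, while the hard planar ridges for $T\ge n$ hold $O(n^{1/3})$ on average. A reduction from a standard hardness assumption remains open.

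## APPENDIX

### I. PROOF OF THE QUERY LOWER BOUND

**Proof of Lemma 1** Write $N=N_r$ and $Q=Q_r$. Order monomials lexicographically, with $x_1$ most significant. Call a polynomial *$\alpha$-monic* if it equals $x^\alpha$ plus a combination of earlier monomials.

*Step 1: monic polynomials.* Let $v:[0,1]^m\to[0,1]$ have integral $L>0$. There are numbers $\ell_1,\dots,\ell_m$ such that, for every $\alpha$ and every $\alpha$-monic $P$,

$$\int|P|v\ge\prod_{i=1}^m\left(\frac{\ell_i}{2e}\right)^{\alpha_i+1},\qquad\prod_{i=1}^m\ell_i\ge\frac{cL}{\log^{m-1}(2/L)}.\tag{10}$$

For $m=1$, take $\ell_1=L$. The probability density $v/L$ is at most $1/L$. Hence, for every $\zeta\in\mathbb C$,

$$\int\log|x-\zeta|\,\frac{v(x)}L\,dx\ge\frac1L\int_{-L/2}^{L/2}\log|u|\,du=\log\frac L{2e}.$$

Sum over the roots of $P$ and apply Jensen's inequality to obtain (10).

For $m>1$, write $x=(x_1,x')$ and $\bar v(x')=\int v\,dx_1$. Since $\int_{L/2}^1|\{\bar v\ge u\}|\,du\ge L/2$, some $\ell_1\in[L/2,1]$ satisfies

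$$\ell_1L'\ge\frac L{2\log(2/L)},\qquad L':=|\{\bar v\ge\ell_1\}|.$$

In particular $L'\ge L^2/4$, so $\log(2/L')\le3\log(2/L)$.

As a polynomial in $x_1$, $P$ has degree $\alpha_1$. Its leading coefficient $P_1(x')$ is $(\alpha_2,\dots,\alpha_m)$-monic. The univariate case gives

$$\int|P|v\ge(\ell_1/2e)^{\alpha_1+1}\int|P_1|\,\mathbf 1\{\bar v\ge\ell_1\}.$$

Induction, applied to this indicator, proves (10).

*Step 2: the determinant.* List the multi-indices of degree at most $r$ in increasing order as $\alpha^1,\dots,\alpha^N$. For points $\xi_i\in[0,1]^m$, put $V_j=\det(\xi_i^{\alpha^k})_{i,k\le j}$ and $V_0=1$. If $V_{j-1}\ne0$, then $V_j/V_{j-1}$ is $\alpha^j$-monic in $\xi_j$. Integrate successively in $\xi_N,\dots,\xi_1$, using (10) and then (4). This gives

$$\int|V_N|\prod_{i=1}^Nv(\xi_i)\,d\xi\ge\prod_{i=1}^m\left(\frac{\ell_i}{2e}\right)^{Q}\ge\left(\frac{cL}{\log^{m-1}(2/L)}\right)^Q.\tag{11}$$

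*Step 3: averaging.* Extend $\phi$ by zero, and set

$$\bar\phi(x,y)=\frac1w\int_0^w\phi(x,y+u)\,du,\qquad v_\theta(x)=\bar\phi(x,p_\theta(x)).$$

Then $0\le v_\theta\le1$, $\int v_\theta=L_\phi$ and $\int\bar\phi=\int\phi$.

Condition on the coefficients of degree above $r$. By (4), the remaining $N$ coefficients have joint density at most $b^{-mQ}$. The map from these coefficients to $(p_\theta(\xi_i))_{i\le N}$ is affine, with Jacobian $|V_N|$. Changing variables and then integrating in $\xi$ gives

$$\mathbb E\int|V_N|\prod_iv_\theta(\xi_i)\,d\xi\le b^{-mQ}\Big(\int\phi\Big)^N.$$

The right side of (11) increases with $L$, so Markov's inequality finishes the proof. ∎

**Lemma 2** *Let $r\ge d$, $T\ge1$, $\Lambda=\Lambda(1/n)$ and*

$$w=\frac1{4n\Lambda}\left(\frac{n^{N_r}}T\right)^{1/Q_r}.$$

*Then $w\le1/(4\sqrt n)$. For every query $\phi$, with $\bar\sigma=\max\{\int\phi,1/n\}$,*

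$$\mathbb P\left(\int_{S_\theta}\phi>\tfrac12\sqrt{\bar\sigma/n}\right)\le\frac1{2T}.$$

**Proof of Lemma 2** The condition $r\ge d$ means $Q\ge2N$, which gives the bound on $w$. Put $t=\sqrt{\bar\sigma/n}/(2w)$, so that $t\ge1/n$. If $t>1$, the event is empty. Otherwise, Lemma 1 and $\bar\sigma\ge1/n$ bound its probability by

$$\bar\sigma^{N-Q/2}(2\Lambda w\sqrt n)^Q\le n^{-N}(2\Lambda wn)^Q=2^{-Q}/T.\qquad∎$$

**Proof of the lower bound in Theorem 1** Fix $r\ge d$ and take $w$ from Lemma 2. The first claim is that, for any fixed query, the answer $\sigma=\int\phi$ is admissible for $f_\theta$ with probability at least $1-1/(2T)$.

Replacing $\phi$ by $1-\phi$ if necessary, assume $\sigma\le\frac12$. The true mean is $t=(1-w)\sigma+wL_\phi$. It satisfies $t\ge7\sigma/8$ and $1-t\ge7/16$. The tolerance (2) is therefore at least $\frac12\sqrt{\bar\sigma/n}$. Also

$$|t-\sigma|\le\max\{w\sigma,\,wL_\phi\}.$$

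The first term is within the tolerance because $w\le1/(4\sqrt n)$. Lemma 2 controls the second, which proves the claim.

Let the oracle answer $\int\phi$ whenever this is admissible, and give the true mean otherwise. Fix the algorithm's internal randomness. Its queries and its output $g$ on the uniform density do not depend on $\theta$. With probability at least $\frac12$, all the answers in that run are admissible for $f_\theta$. The run on $f_\theta$ is then identical, and

$$H^2(g,1)+H^2(g,f_\theta)\ge\tfrac12H^2(1,f_\theta)\ge w/16.$$

Averaging over $\theta$ and the internal randomness gives $\mathcal R\ge w/64$. Take the supremum over $r$. ∎

### II. PROOF OF THE QUERY UPPER BOUND

Three lemmas are needed. The first counts the strips. The other two show that two distant members of $\mathcal F_K$ differ on one of them.

**Lemma 3** *Let $1/n<w\le1$. On a cube in $[0,1]^m$ of side at most $\ell=\frac\varrho2(nw)^{-1/m}$, the class $\mathcal A_m$ has a uniform net of radius $\eta=2^{m+2}w$ consisting of at most $M(w)$ polynomials.*

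**Proof of Lemma 3** Expand at a corner $x_0$ in powers of $(x-x_0)/\ell$. By Cauchy's estimate, the coefficient of index $\alpha$ has modulus at most $2(\ell/\varrho)^{|\alpha|}$. Round it with error at most $\eta2^{-m-|\alpha|}$, using zero when possible. The errors sum to at most $\eta$. The number of values needed for this coefficient is at most $\max\{1,w^{-1}(nw)^{-|\alpha|/m}\}$. ∎

**Lemma 4** *Let $P_1,\dots,P_J$ be real polynomials of degree at most $D\ge2$. If $\min_i|P_i(x_0)|\ge2$ at some $x_0\in[0,1]^m$, then $\min_i|P_i|\ge1$ on a subset of $[0,1]^m$ of volume at least $D^{-C}$, where $C=C(m,J)$.*

**Proof of Lemma 4** First let $P$ be univariate, of degree at most $D$, with $|P(0)|\ge2$. Call $j\ge1$ *bad* if

$$E_j=\{t\in[0,2^{-j}]:|P(t)|\le1\}$$

has length at least $2^{-j}/(2J)$. Let $u_j$ be the maximum of the subharmonic function $\log^+|P|$ on the complex disc $|\zeta|\le2^{-j}$. The $u_j$ are nonincreasing and at least $\log2$.

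Suppose $j$ is bad. Choose $t_0,\dots,t_D\in E_j$ with $|t_i-t_k|\ge|i-k||E_j|/D$. Lagrange interpolation bounds $|P|$ on that disc by $(8JD)^D/D!$. Hence $u_j\le D\log(8eJ)$.

Next rescale so that $2^{-j}=1$, and consider the Green potential

$$G(\zeta)=\int_{E_j}\log\left|\frac{4-t\zeta}{2(\zeta-t)}\right|dt,\qquad|\zeta|\le2.$$

It is continuous, harmonic off $E_j$, zero on $|\zeta|=2$, and at most an absolute constant $C_0$. On the unit disc it is at least $\log(5/4)/(2J)$. The maximum principle gives $\log^+|P|\le u_{j-1}(1-G/C_0)$. Thus $u_j\le(1-c/J)u_{j-1}$ for every bad $j$. Together with the preceding bounds, this leaves at most $C\log D$ bad indices.

Now choose an orthant of unit vectors $\omega$ such that $x_0+t\omega$ stays in the cube for $0\le t\le\frac12$. On each such ray, some $j\le C\log D$ is bad for none of the $P_i$. All the $|P_i|$ then exceed $1$ on a part of the ray of length at least $2^{-j-1}\ge D^{-C}$. Integration in polar coordinates completes the proof. ∎

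For $f,f'\in\mathcal F_K$, replace every amplitude and edge by a polynomial of degree at most $D=O(\log n)$ that is within $n^{-2}$ of it. Their difference becomes

$$F=b_0+\sum_{i=1}^{2K}b_i\mathbf 1\{y>q_i(x)\},\qquad\|F-(f-f')\|_1+\|F-(f-f')\|_2^2\le Cn^{-2}.\tag{12}$$

**Lemma 5** *There is $C_2$ such that the following holds with $h=(\log n)^{-C_2}$. Suppose $\epsilon=\|F\|_2^2\ge1/n$. Then there are a cube $I$ of side $h$, a convex combination $q$ of $0,1,q_1,\dots,q_{2K}$, and $\delta\ge ch\epsilon$, such that the region*

$$\{x\in I,\ q(x)<y<q(x)+\delta\}$$

*lies in $\Omega$, and $F$ has constant sign and modulus at least $c\sqrt{h\epsilon/\delta}$ there.*

**Proof of Lemma 5** For a permutation $\pi$ of the edges, set

$$q_{\pi,0}=0,\quad q_{\pi,i}=q_{\pi(i)},\quad q_{\pi,2K+1}=1,\quad b_{\pi,i}=b_0+\sum_{j=1}^ib_{\pi(j)}.$$

Summation by parts gives, for every $\pi$ and $0<y\le1$,

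$$F=\sum_{i=0}^{2K}b_{\pi,i}\big(\mathbf 1\{y>q_{\pi,i}\}-\mathbf 1\{y>q_{\pi,i+1}\}\big).$$

The oriented integrals $E_{\pi,i}(x)=\int_{q_{\pi,i}}^{q_{\pi,i+1}}b_{\pi,i}^2\,dy$ are polynomials of degree $O(D^2)$. Put $P_\pi=\sum_iE_{\pi,i}^2$. Then

$$\int_0^1F(x,y)^2dy\le C\min_\pi P_\pi(x)^{1/2}.$$

The left side is at least $\epsilon$ at some point. By Lemma 4, $\min_\pi P_\pi\ge c\epsilon^2$ on a set of volume at least $D^{-C}$.

At each $x$ in that set, take $\pi$ to sort the edges. Then $E_{\pi,i}(x)\ge c\epsilon$ for some $i$. Write

$$\Delta=q_{\pi,i+1}-q_{\pi,i},\qquad B(x,t)=b_{\pi,i}(x,q_{\pi,i}+t\Delta),\qquad E_{\pi,i}=\Delta\int_0^1B^2dt.$$

Since $B$ is bounded, $c\epsilon\le\Delta\le1$. By Markov's derivative inequality, $\Delta B^2\ge c\epsilon$ on a $t$-interval of length $1/(4D^2)$.

There are only $O(\log n)$ choices of $\pi$, $i$, the sign of $B$, and a dyadic $\delta_0$ with $\delta_0\le\Delta<2\delta_0$. For one choice, the inequalities

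$$q_{\pi,1}\le\dots\le q_{\pi,2K},\qquad\Delta\ge\delta_0,\qquad\pm B\ge c\sqrt{\epsilon/\delta_0}$$

therefore define a set of pairs $(x,t)\in[0,1]^d$ of volume at least $D^{-C}$.

The boundary of this set lies in the zero set of a nonzero polynomial of degree $D'=O(D^2)$. By Wongkew's theorem [20], the $s$-neighborhood of such a zero set has volume at most $CD's$ in the unit cube when $D's\le1$. For $C_2$ large enough, the set thus contains a cube $I\times[t_0,t_0+h]$. Take $q=q_{\pi,i}+t_0\Delta$ and $\delta=h\delta_0$. ∎

**Proof of the upper bound in Theorem 1** Here $1/n<\psi\le n^{-1/2}$. By (5) and (6), $M(w)\le T/\Gamma$ for $w=\Gamma\psi$. The scan therefore makes at most $Ch^{-m}(\log n)T/\Gamma$ queries. Choose $C_3$ so large that this is at most $T$ and $\ell\le h/2$. Every cube of side $h$ in $[0,1]^m$ then contains a window.

Let $f$ be the true density and $f'$ the output. An output exists because $f$ itself qualifies. By (2) and (12), every queried set $S$ satisfies

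$$\Big|\int_SF\Big|\le\frac3n+3\sqrt{\frac{|S|}n}.\tag{13}$$

Suppose $\epsilon=\|F\|_2^2\ge C_4w/h$ for a large constant $C_4$, and apply Lemma 5. Then $\delta\ge8\eta$. Choose a window $W\subset I$. Since $\mathcal A_m$ is convex, $q$ is within $n^{-2}$ of a member of $\mathcal A_m$. Some net element $g$ thus has $|g-q|\le2\eta$ on $W$.

Choose $j$ with $\delta/4<2^{-j}\le\delta/2$. The corresponding queried strip $S$ lies in the region of Lemma 5, and $|S|\ge\ell^m\delta/4$. On $S$, the function $F$ has constant sign and modulus at least $a=c\sqrt{h\epsilon/\delta}$. Moreover $a\le C$, and

$$a^2|S|\ge ch\epsilon\ell^m\ge cC_4/n.$$

Consequently $|\int_SF|\ge a|S|\ge c\max\{C_4/n,\sqrt{C_4|S|/n}\}$. This contradicts (13) when $C_4$ is large.

Hence $\epsilon\le C_4w/h$. Since $f,f'\ge\frac12$, (12) gives $H^2(f,f')\le C\Gamma\psi/h$. ∎

### III. PROOFS OF THE REMAINING RESULTS

**Proof of Theorem 2** The Li–Barron bound [21], also used in [1], states that if $\sum_ge^{-\mathrm{pen}(g)}\le1$, then the estimator (8) satisfies

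$$\mathbb E\,H^2(\hat f,f)\le\inf_g\left\{\mathrm{KL}(f,g)+\frac{2\,\mathrm{pen}(g)}n\right\}.$$

Truncating at degree $O(\log n)$ and rounding gives a candidate with $\|f-g\|_2^2\le C/n$. Since $g\ge\frac14$, also $\mathrm{KL}(f,g)\le C/n$. Each edge costs $O((\log n)^d)$ nats. Each amplitude costs $O((\log n)^{d+1})$ nats, or $O(\log n)$ if it is constant. This proves both upper bounds.

For the lower bound, take $w=c_0(\log n)^d/n$ with $c_0\le1$. With $\phi=\mathbf 1_{S_{\theta'}}$,

$$H^2(f_\theta,f_{\theta'})=2w(1-L_\phi(\theta))\big(\sqrt{2-w}-\sqrt{1-w}\big)^2\ge\frac w3(1-L_\phi(\theta)).$$

Two ridge densities in one ball $\{H^2(\cdot,g)\le w/24\}$ therefore have $L_\phi\ge\frac12$. Apply Lemma 1 with $t=\frac12$ and $r=\lfloor c\log n\rfloor$. Every such ball has prior probability at most

$$\big(wC^{(r+d)/d}\big)^{N_r}\le\exp\{-c'(\log n)^d\},$$

with $c'$ independent of $c_0$. Since $\mathrm{KL}(f_\theta,1)\le w$, Fano's inequality gives

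$$\mathbb P\big(H^2(\hat f,f_\theta)\le w/24\big)\le\frac{nw+\log2}{c'(\log n)^d}.$$

This is at most $\frac12$ when $c_0$ is small. ∎

**Proof of Corollary 2** Theorem 1 gives $nT^{-1/N_r}\le\big(C(\log n)^{A+d}\big)^{(r+d)/d}$ for every $r\ge d$. For $r=\lfloor c_A\log n/\log\log n\rfloor$, the right side is at most $\sqrt n$. Thus $T\ge n^{N_r/2}$, which is the stated bound.

Conversely, take $r=\lceil\log n/\log\log n\rceil$ and $T=n^{N_r}$. In the supremum (3), the terms of index at most $r$ are at most $1$. The others are at most $n^{d/r}\le(\log n)^d$. ∎

**Proof of Theorem 3** Put $u_\theta=f_\theta-1$, and let $\theta'$ be an independent copy of $\theta$. Expand the likelihood ratio $\mathbb E_\theta\prod_i(1+u_\theta(Z_i))$ over subsets of the observations. The terms are orthogonal under the uniform law, and those involving more than $D$ observations are orthogonal to $U$. By Cauchy–Schwarz,

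$$|\mathbb E_1U-\mathbb E_0U|^2\le\mathrm{Var}_0U\,\sum_{j=1}^D\binom nj\mathbb E\langle u_\theta,u_{\theta'}\rangle^j.\tag{14}$$

Here $\langle u_\theta,u_{\theta'}\rangle=w(L-w)$, where $L=L_\phi(\theta)$ and $\phi=\mathbf 1_{S_{\theta'}}$.

Given $j$, choose $r\ge0$ with $Q_r\le j<Q_{r+1}$, and write $\Lambda=\Lambda(1/n)$. Integrating Lemma 1 over $t\ge w$ gives

$$\mathbb EL^j\le\mathbb EL^{Q_r}\le w^{Q_r}+Q_rw^{N_r}\Lambda^{Q_r}\log n.$$

Use $|L-w|^j\le L^j+w^j$ and $Q_{r+1}\le(d+1)(r+1)N_r$. The $j$th term of the sum in (14) is then at most

$$3(\log n)(nw\Lambda)^jw^{N_r}\le3(\log n)\big[w(nw\Lambda)^{(d+1)(r+1)}\big]^{N_r}.$$

Since $r\le(d!D)^{1/d}$, a small $c_A$ makes the bracket at most $w\sqrt n<1$. The sum is thus at most $3Dw\sqrt n\log n\le n^{-1/3}$. ∎

**Proof of Theorem 4** Let $J=\lceil\log_2\sqrt n\rceil$. For $g\in\mathcal D$ and $0\le j<J$, put $S_{g,j}=\{2^j<|g|\le2^{j+1}\}$. Choose $r$ attaining at least half the supremum in (3), and apply Lemma 2 with $TJ$ in place of $T$. Then $w\ge c\psi(n,T)/(\log n)^{d-1}$, and some $\theta$ avoids the exceptional event for every $S_{g,j}$.

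For this $\theta$, the inequality $\sum_j4^j|S_{g,j}|\le1$ gives

$$\int_{S_\theta}|g|\le w+\sum_{j<J}2^j\left(\sqrt{\frac{|S_{g,j}|}n}+\frac1n\right)+\int_{|g|>\sqrt n}|g|\le C\sqrt{\frac{\log n}n}.$$

Hence $\langle u_\theta,g\rangle^2\le C\log n/n$ for all $g\in\mathcal D$. For any $V$ as in the theorem,

$$\mathrm{dist}^2(f_\theta,V)=\mathrm{dist}^2(u_\theta,V)\ge w(1-w)-C\,\frac{\dim V\log n}n.\qquad∎$$

**Proof of Proposition 1** Let $f=a_0+a_1\mathbf 1\{y>p\}$. Querying $\{y\le\frac14\}$ and $\{y>\frac34\}$ gives estimates $\hat a_0,\hat a_1$ with error $O(n^{-1/2})$.

Let $P_\alpha$ be the tensor Legendre polynomials on $[0,1]^m$, normalized so that $\max|P_\alpha|=1$. Choose $D=O(\log n)$ so that truncating the Legendre series of any member of $\mathcal A_m$ at coordinate degree $D$ leaves uniform error at most $1/(4n)$.

The algorithm maintains a polynomial $\hat p$ of coordinate degree at most $D$ with $\|\hat p-p\|_\infty\le\delta$. It starts from $\hat p=\frac12$ and $\delta=\frac14$. It continues while $\hat a_1^2\delta\ge C_5(D+1)^{4m}/n$, which forces $\delta\ge1/n$ for large $C_5$.

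In each round, query $\frac12(1\pm P_\alpha)\mathbf 1\{|y-\hat p|\le\delta\}$ for all $\alpha\in\{0,\dots,D\}^m$. The band lies in $\Omega$, and the two means differ by

$$\int P_\alpha\big[(2a_0+a_1)\delta+a_1(\hat p-p)\big]dx.$$

The answers therefore determine $\hat a_1\int P_\alpha(\hat p-p)$ to within $C\sqrt{\delta/n}$. Correcting these coefficients gives a new uniform error of at most

$$\frac{C(D+1)^{2m}}{|\hat a_1|}\sqrt{\frac\delta n}+\frac1{4n}\le\frac\delta2.$$

So $\delta$ can be halved, and there are $O(\log n)$ rounds of $O(D^m)$ queries. At termination, $\hat a_0+\hat a_1\mathbf 1\{y>\hat p\}$ has squared $L^2$ error at most $C(\hat a_1^2\delta+1/n)\le C(\log n)^{4m}/n$. Clipping to $[\frac12,2]$ and normalizing gives the Hellinger bound. ∎

**Proof of Proposition 2** Take $w=\psi(n,T)$, and partition $[0,1]^m$ into $O(nw)$ cubes to which Lemma 3 applies. By (6), each net has at most $T$ elements. Over each cube, take as candidates the functions (1) with edges in the net and constant amplitudes in $n^{-1}\mathbb Z\cap[-2,2]$. There are $O(n^{K+1}T^K)$ of them.

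Let $\mathcal G$ be the set of functions obtained by choosing one candidate per cube. It contains a function within squared $L^2$ distance $Cw$ of $f$, and $\log|\mathcal G|\le Cnw\log T$. The criterion $\|g\|_2^2-\frac2n\sum_ig(Z_i)$ can be minimized separately over each cube.

The candidates are uniformly bounded, and $\mathrm{Var}_f(g-g')\le2\|g-g'\|_2^2$. Bernstein's inequality and a union bound therefore give the usual finite-class bound

$$\mathbb E\|\hat g-f\|_2^2\le C\left(\min_{g\in\mathcal G}\|g-f\|_2^2+\frac{\log(2|\mathcal G|)}n\right)\le Cw\log T.$$

Clip and normalize as before. ∎
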